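# A SHORT COUNTING PROOF OF COVERAGE UNDER CERTIFIED CALIBRATION CONTAMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note gives a shorter proof of the end-to-end coverage theorem for Certified Graph-Local Conformal Prediction (CGLCP). The original argument combines a worst-case bound on contaminated order statistics, a hypergeometric confidence bound, and an optimization over the unknown contamination count. We replace these with one elementary fact about finite lists, applied once to the safe scores and once to the possible verification samples. The two resulting events are independent, and together they force coverage. The proof is self-contained and keeps the full parameter range, including tied scores, arbitrary contaminants, and infinite intervals. As a by-product, we show that the plug-in estimate of the contamination count also gives marginal coverage. At target coverage of one half or more, its interval is never wider than the certified one.

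## 1 INTRODUCTION

Suppose that a working gene network predicts that a knockdown leaves some target gene unaffected. To calibrate a prediction interval for that target, an analyst collects other knockdowns that the network also calls harmless. Some of these predictions may be wrong, and only a few can be checked. The calibration pool therefore contains an unknown number of *unsafe* members, whose scores can behave arbitrarily.

Anonymous (2026) addresses this problem with CGLCP. The method checks a random sample of the pool, computes an upper confidence bound on the unsafe count, and raises the conformal rank accordingly. The main result of that paper, its Theorem 2, states that the interval has finite-sample marginal coverage.

Much of the work in the original proof comes from the random rank. Coverage is bounded for every rank and every unsafe count, minimized over the counts that the certificate allows, and then averaged over the verification sample. We avoid this by testing the safe scores against a fixed threshold, defined through the *true* unsafe count. The algorithm cannot compute this threshold, but the proof can use it.

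This note makes two contributions:

1. We prove the coverage theorem at full strength from a two-sentence counting argument. The entire proof is in Appendices A.1–A.2.
2. We use the same count to recover the original contaminated-rank and sensitivity inequalities, and to prove that a plug-in rank is valid. The main proof does not depend on these results.

## 2 RELATED WORK

**Conformal Prediction under Contamination.** The closest work is Anonymous (2026), to which the procedure, the theorem, and the multiplicative error budget are due. Its proof is the only earlier one that we know. Asiaee et al. (2026) introduced the safe-pair setting and bounded the coverage loss additively. Barber et al. (2023, Appendix C) proved a multiplicative bound under Huber contamination, and Zhang et al. (2026) showed that the resulting correction is asymptotically sharp. Bashari et al. (2025) use a labeling budget to clean contaminated reference data. Here the labels serve only to estimate a count.

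**Counting Proofs of Validity.** Lemma 1 below is the classical reason that permutation and conformal p-values are valid (Vovk et al., 2005; Angelopoulos et al., 2024); Harrison (2012) gives a weighted form. Its extremal step also appears in the certificate argument of Anonymous (2026, Appendix A.3). We claim no novelty for the lemma. Our observation is that it suffices for the whole theorem.

**Nuisance Parameters.** Berger & Boos (1994) and Silvapulle (1996) maximize a p-value over a confidence set for a nuisance parameter. They prove validity by comparison with the p-value at the true parameter. We borrow that idea, with the unsafe count as the nuisance parameter and with independence in place of a union bound.

## 3 PROBLEM SETUP

### 3.1 The pool and its scores

Fix one safe query $(a^\star,i)$ and suppress its indices. Write $Y$ for its outcome, $\widehat f$ for its prediction, and $R_0=|Y-\widehat f|$ for its score. Number the local calibration pool $1,\dots,n$, with scores $R_1,\dots,R_n$. Let $R_{[1]}\le\dots\le R_{[n]}$ be their ordered values, and put $R_{[n+1]}=+\infty$.

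Each pool member has a latent label, safe or unsafe. Let $B$ be the number of unsafe members, and set

$$S=\{0\}\cup\{\text{safe pool members}\},\qquad |S|=n+1-B .$$

Let $V\subseteq\{1,\dots,n\}$ be the verified subset, of size $s$. The assumptions are those of Anonymous (2026).

**Assumption 1 (Construction).** *The predictor, the pool, and the budget $1\le s\le n$ are determined by construction information that does not use the final scores.*

**Assumption 2 (Safe scores).** *Given the construction information, the labels, and the verification record, the scores $(R_j)_{j\in S}$ are exchangeable. The other scores are unrestricted.*

**Assumption 3 (Verification).** *Given the construction information and the labels, $V$ is uniform over the $s$-subsets of the pool and independent of all scores. The labels in $V$ are observed exactly.*

Throughout, we condition on the construction information and the labels, so $n$, $s$, $B$, and $S$ are fixed. Averaging Assumption 2 over the verification record shows that $(R_j)_{j\in S}$ is exchangeable under this conditioning.

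### 3.2 The certified interval

Let $X$ be the number of unsafe members of $V$. For a pool with $b$ unsafe members, let $H_b(x)$ be the fraction of $s$-subsets that contain at most $x$ of them. This is the hypergeometric distribution function. For $0<\rho<\alpha<1$, CGLCP sets

$$\overline B=\max\{b\in\{0,\dots,n\}:H_b(X)\ge\rho\},\qquad \beta=\frac{\alpha-\rho}{1-\rho}. \tag{1}$$

The maximum exists because $H_0(X)=1$. The rank is

$$k_{\rm cert}=\overline B+\big\lceil(1-\beta)(n+1-\overline B)\big\rceil=\big\lceil n+1-\beta(n+1-\overline B)\big\rceil, \tag{2}$$

which lies in $\{1,\dots,n+1\}$. The interval is $C=\{y:|y-\widehat f|\le R_{[k_{\rm cert}]}\}$.

## 4 COVERAGE FROM ONE COUNTING BOUND

**Lemma 1 (Counting bound).** *For a finite list of real numbers $(w_j)$, let $N_j=\#\{\ell:w_\ell\ge w_j\}$. For every real $t\ge0$, at most $t$ indices $j$ satisfy $N_j\le t$.*

**Theorem 1 (End-to-end coverage; Theorem 2 of Anonymous, 2026).** *Under Assumptions 1–3, for every fixed safe query and all $0<\rho<\alpha<1$,*

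$$\mathbb P\{Y\in C\}\ge1-\alpha .$$

*The probability is over the scores and the verification sample. The bound holds given the construction information and the labels, and hence also given the construction information alone.*

The proof rests on one inclusion. With $N_0=\#\{\ell\in S:R_\ell\ge R_0\}$,

$$\underbrace{\{H_B(X)>\rho\}}_{\text{verification only}}\ \cap\ \underbrace{\{N_0>\beta|S|\}}_{\text{safe scores only}}\ \subseteq\ \{Y\in C\}. \tag{3}$$

By Lemma 1, the two events have probabilities at least $1-\rho$ and $1-\beta$. The product of these bounds is $1-\alpha$. Table 1 lists the steps that this argument removes.

**Table 1: Comparison with the original proof.** Appendix numbers refer to Anonymous (2026).

| Step in the original proof | In this proof |
|---|---|
| Place the unsafe scores in the worst position and compare mixed with safe order statistics (A.2) | The unsafe scores are left out of a count |
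| Break ties at random and invoke uniformity of ranks (A.2) | Lemma 1 allows ties |
| Treat $k\le B$, $B<k\le n$, and $k=n+1$ separately (A.2) | There is one case |
| Invoke monotonicity of $H_b$ in $b$ (A.3) | Not needed |
| Prove a separate tail bound for the certificate (A.3) | Lemma 1 is reused |
| Minimize $(k-B)/(n-B+1)$ over $B\le\overline B$ (A.4) | Replaced by $\beta B\le\beta\overline B$ |
| Bound coverage given each verification record, then integrate (A.5) | Two probabilities are multiplied |

## 5 FURTHER CONSEQUENCES OF THE COUNT

### 5.1 Fixed ranks and inexact exchangeability

Let $P$ be the law of $(R_j)_{j\in S}$, and let $P^{(j)}$ be its image when coordinates $0$ and $j$ are swapped. Define

$$\varepsilon=\frac1{|S|}\sum_{j\in S}d_{\rm TV}(P,P^{(j)}).$$

Under Assumption 3, conditioning on $V$ does not change $P$, so $\varepsilon$ is the swap defect of Anonymous (2026). It vanishes under Assumption 2.

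**Corollary 1 (Rank and sensitivity bounds).** *Under Assumptions 1 and 3, for each $k\in\{1,\dots,n+1\}$,*

$$\mathbb P\{R_0\le R_{[k]}\}\ge\frac{k-B}{n+1-B}-\varepsilon,\qquad \mathbb P\{Y\in C\}\ge1-\alpha-(1-\rho)\varepsilon .$$

Truncated at zero, these give the lower bounds in Theorems 1 and 3 and Corollary 1 of that paper.

### 5.2 A rank without a certificate

The bound in Lemma 1 is linear in $t$, so an unbiased estimate of $B$ can replace the confidence bound. Put

$$\widehat B=\frac{nX}{s},\qquad k_{\rm plug}=\big\lceil n+1-\alpha(n+1-\widehat B)\big\rceil\in\{1,\dots,n+1\}.$$

**Proposition 1 (Plug-in rank).** *Under Assumptions 1–3:*

*(a) For every $0<\alpha<1$, we have $\mathbb P\{R_0\le R_{[k_{\rm plug}]}\}\ge1-\alpha$.*

*(b) If $0<\rho<\alpha\le1/2$, then $k_{\rm plug}\le k_{\rm cert}$ for every verification sample.*

Section 5.1 of Anonymous (2026) says that the plug-in fraction does not suffice for coverage. Part (a) shows that it does suffice for *marginal* coverage. This is consistent with the minimality of $k_{\rm cert}$ proved there, which concerns coverage conditional on each valid certificate.

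## 6 DISCUSSION

The CGLCP guarantee follows from two independent symmetries. The verified sample is equally likely to be any $s$-subset, and the test score is exchangeable with the safe calibration scores. One counting bound handles both. We have not revisited the sharpness, minimality, or efficiency statements of the original paper, which the coverage theorem does not use. Proposition 1 also clarifies what the certificate provides: with probability at least $1-\rho$, coverage given the realized verification sample is at least $1-\beta$. Our guarantee for the plug-in rank holds only on average over that sample.

## A PROOFS

### A.1 Proof of Lemma 1

If some indices satisfy $N_j\le t$, choose one of them, $j$, with the smallest $w_j$. All of these indices are counted by $N_j$, so there are at most $N_j\le t$ of them. ∎

### A.2 Proof of Theorem 1

*Verification.* Apply Lemma 1 to the list indexed by all $s$-subsets $v$ of the pool, where $w_v$ is the number of safe members of $v$. By the definition of $H_B$, we have $N_V=\binom ns H_B(X)$. Since $V$ is uniform, taking $t=\rho\binom ns$ gives $\mathbb P\{H_B(X)\le\rho\}\le\rho$.

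*Scores.* Apply Lemma 1 to $(R_j)_{j\in S}$. By exchangeability, the counts $N_j$ all have the same law. Hence, for $t\ge0$,

$$\mathbb P\{N_0\le t\}=\frac{\mathbb E\,\#\{j\in S:N_j\le t\}}{|S|}\le\frac t{|S|}. \tag{4}$$

*Coverage.* The events $\{H_B(X)>\rho\}$ and $\{N_0>\beta(n+1-B)\}$ are independent by Assumption 3. Both therefore occur with probability at least $(1-\rho)(1-\beta)=1-\alpha$. When they do, Eq. (1) gives $B\le\overline B$. Moreover, at least $N_0$ of the $n+1$ scores are greater than or equal to $R_0$, so

$$\#\{j:R_j<R_0\}\ \le\ n+1-N_0\ <\ n+1-\beta(n+1-\overline B)\ \le\ k_{\rm cert}.$$

Thus fewer than $k_{\rm cert}$ calibration scores lie strictly below $R_0$. This means that $R_0\le R_{[k_{\rm cert}]}$, that is, $Y\in C$. ∎

## B PROOFS OF THE FURTHER CONSEQUENCES

Both proofs use the following implication, valid for $1\le k\le n+1$:

$$R_0>R_{[k]}\quad\Longrightarrow\quad N_0\le n+1-k. \tag{5}$$

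It holds because the left side puts at least $k$ of the $n+1$ scores strictly below $R_0$.

### B.1 Proof of Corollary 1

Swapping coordinates $0$ and $j$ turns $N_0$ into $N_j$. Therefore

$$\mathbb P\{N_0\le t\}\le\mathbb P\{N_j\le t\}+d_{\rm TV}(P,P^{(j)}).$$

Averaging over $j\in S$ and applying Lemma 1 gives $\mathbb P\{N_0\le t\}\le t/|S|+\varepsilon$. Taking $t=n+1-k$ and using Eq. (5) proves the first bound.

For the second, take $t=\beta|S|$. The rest of Appendix A.2 does not use exchangeability, so coverage is at least

$$(1-\rho)\max\{1-\beta-\varepsilon,0\}\ge1-\alpha-(1-\rho)\varepsilon. \qquad ∎$$

### B.2 Proof of Proposition 1

(a) By Eq. (5), a miss implies $N_0\le\alpha(n+1-\widehat B)$. This threshold is positive and independent of $N_0$. Each pool member is sampled with probability $s/n$, so $\mathbb E\widehat B=B$. Applying Eq. (4) given $V$ and averaging yields

$$\mathbb P\{R_0>R_{[k_{\rm plug}]}\}\le\frac{\alpha\,\mathbb E(n+1-\widehat B)}{n+1-B}=\alpha .$$

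(b) Fix the value of $X$, and put $m=n-\overline B$ and $r=s-X$. We first show that

$$(1-\rho)\,m\le\frac{nr}{s}=n-\widehat B. \tag{6}$$

This is clear if $m=0$, so let $m\ge1$. Maximality in Eq. (1) gives $H_{\overline B+1}(X)<\rho$. Draw a fresh uniform $s$-subset $V'$ of $\{1,\dots,n\}$. The set $\{m,\dots,n\}$ has $\overline B+1$ elements, so with probability greater than $1-\rho$ it contains more than $X$ elements of $V'$. On that event, fewer than $r$ elements of $V'$ are smaller than $m$. Hence $r\ge1$, and the $r$th smallest element $T$ of $V'$ satisfies $\mathbb P\{T\ge m\}>1-\rho$.

The gaps between consecutive points of $\{0\}\cup V'\cup\{n+1\}$ form a uniformly random composition of $n+1$ into $s+1$ positive parts. By symmetry, each gap has mean $(n+1)/(s+1)\le n/s$. Since $T$ is the sum of the first $r$ gaps, Markov's inequality gives $(1-\rho)m\le\mathbb ET\le nr/s$. This proves Eq. (6).

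Finally, for $\alpha\le1/2$,

$$\alpha(1-\rho)^2-(\alpha-\rho)=\rho\{1-\alpha(2-\rho)\}\ge0,$$

so $\beta\le\alpha(1-\rho)$. Together with Eq. (6), this gives

$$\beta(n+1-\overline B)\le\alpha(1-\rho)(m+1)\le\alpha(n+1-\widehat B).$$

Subtracting from $n+1$ and taking ceilings yields $k_{\rm plug}\le k_{\rm cert}$. ∎
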